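# Moving Averages Give Optimal Margin Rates from Loss Gradients Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

How quickly can the margin be maximized by a method that sees only the training loss and its gradient? We settle this question, up to logarithmic factors, for deterministic methods and the exponential loss in every $\ell_p$ geometry with $2\le p\le\infty$. The optimal worst-case margin gap after $t$ gradients is $t^{-1-1/p}$, which is better by a factor $\sqrt t$ than the rate given by accelerated smooth optimization. In the $\ell_\infty$ geometry of Adam and the spectral geometry of Muon, the optimum is attained by a simple recursion that combines Adam-type normalization with $\log t$ exponential moving averages of the weights. Its gap is $\mathcal O(\log n\log t/t)$ on $n$ examples in any dimension, whereas SignGD has worst-case gap $\Omega(1/\sqrt t)$ at every constant step size. Both upper bounds rest on one fact about duality: averaging the weights at all time scales controls the entire path of every dual variable, although the method never observes these variables.

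## 1 Introduction

On separable data, the normalization used by a gradient method selects the norm in which it maximizes the margin. Gradient descent favors the $\ell_2$ margin (Soudry et al., 2018), sign descent and Adam the $\ell_\infty$ margin (Gunasekar et al., 2018; Zhang et al., 2024), and Muon the spectral margin (Fan et al., 2025).

Our starting point is *Understanding Adam through the Lens of Duality*, cited below as [UAD]. It explains the first two biases through mirror descent on a distribution over the examples. It obtains the rate $1/t$ for Normalized GD but only $1/\sqrt t$ for SignGD and Adam. It closes by asking whether SignGD is stuck at this rate, and whether exponential averaging might smooth the dynamics enough to reach $1/t$.

General theory gives little hope. For smooth convex functions, acceleration over a high-dimensional cube is impossible (Guzmán & Nemirovski, 2015), and the best possible rate translates into a margin gap of $1/\sqrt t$. Solvers for matrix games do better (Sherman, 2017; Karmarkar et al., 2026a), but they read the margin of each example and choose the dual variable themselves. A gradient method can do neither.

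We show that moving averages make up for this. Let $F$ be the logarithm of the total exponential loss. Start from $w_0=b_0=a_0^k=0$ and $g_0=-\nabla F(0)$, and iterate, coordinate-wise and with $0/0=0$,

$$
\begin{aligned}
&m_s=g_{s-1}+\sum_{j=1}^{s-1}g_j,\qquad v_s=\sum_{j=1}^{s-1}(g_j-g_{j-1})^2,\qquad u_s=\frac{m_s}{\sqrt{m_s^2+v_s}},\\
&w_s=w_{s-1}+\eta u_s,\qquad b_s=2w_s-\frac1K\sum_{k=1}^K a^k_{s-1},\qquad g_s=-\nabla F(b_s),\\
&a^k_s=(1-2^{-k})\,a^k_{s-1}+2^{-k}\,b_s\qquad(k=1,\dots,K).
\end{aligned}\tag{1}
$$

**Contribution.**

- Recursion (1) maximizes the $\ell_\infty$ margin at the dimension-free rate $\widetilde{\mathcal O}(1/t)$. Its matrix form does the same for the spectral margin.
- For $2\le p<\infty$, the same averages and a quasi-Newton model give the rate $\widetilde{\mathcal O}(t^{-1-1/p})$ from loss values and gradients.
- No deterministic method improves these exponents, even if it may multiply the data matrix and its transpose by arbitrary vectors.

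In more detail:

1. **Duality and moving averages (cf. Section 3).** Each averaging step lowers a potential by a Jensen gap. Together these gaps bound the maximum and the quadratic variation of the square root of every dual coordinate. Any cost caused by movement of the dual variable can therefore be paid from the potential.

2. **An Adam-type method (cf. Section 4).** The regret of the normalized update in (1) is such a cost, which gives Theorem 5. Proposition 6 shows that constant-step SignGD cannot match it. Theorem 7 goes beyond linear predictors and gives the rate $\widetilde{\mathcal O}(1/t)$ for the minimum of smooth concave functions.

3. **Every $\ell_p$ geometry (cf. Section 5).** The number of gradients spent on tracking the Hessian is another such cost, which gives Theorem 8. The standard accelerated rate is $\widetilde{\mathcal O}(t^{-1/2-1/p})$ (Nemirovski & Nesterov, 1985). For $p=2$, the exponent $3/2$ was known with matrix-vector access (Karmarkar et al., 2026a). To our knowledge, the optimal exponent had not been reached from loss gradients for any $p\ge2$.

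Section 2 fixes notation, Section 6 discusses related work, and Section 7 lists open problems. The appendices contain the remaining proofs.

## 2 Preliminaries

**Notation and Assumptions.** Labels are absorbed into the examples $z_1,\dots,z_n\in\mathbb R^d$, which form the rows of $Z$. For a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, the maximum margin is
$$\gamma=\max_{\|u\|\le1}\min_i\langle z_i,u\rangle .$$
The *margin gap* of a point $u$ in the unit ball is $\gamma-\min_i\langle z_i,u\rangle$. If the gap is below $\gamma$, rescaling $u$ to unit norm only reduces it.

**Assumption 1.** *The examples satisfy $\|z_i\|_*\le1$.*

Define
$$F(w)=\ln\sum_i e^{-\langle z_i,w\rangle},\qquad q_i(w)=e^{-\langle z_i,w\rangle-F(w)},\qquad r_i(w)=\sqrt{q_i(w)}.$$
The probability vector $q(w)$ is the dual variable. We have $-\nabla F(w)=Z^\top q(w)$ and $-F(w)\le\min_i\langle z_i,w\rangle$. A *gradient query* at $w$ returns $F(w)$ and $\nabla F(w)$, or equivalently the exponential loss and its gradient.

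We write $p'$ for the exponent conjugate to $p$, and $B[v]=v^\top Bv$. When weights and examples are matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_*$ is the nuclear norm. In that case $x^2$ in (1) means $xx^\top$, and $u_s=(m_sm_s^\top+v_s)^{-1/2}m_s$, using the pseudo-inverse. Diagonal matrices recover the $\ell_\infty$ case.

## 3 Duality and Moving Averages

**Dual analysis.** Direct calculation and the inequality $\ln x\le2(\sqrt x-1)$ give
$$F(x)-F(y)-\langle\nabla F(y),x-y\rangle=\mathrm{KL}(q(y)\,\|\,q(x))\ge\|r(x)-r(y)\|_2^2.\tag2$$
For a convex combination $c=\sum_j\pi_jx_j$, averaging (2) with $y=c$ gives
$$\sum_j\pi_jF(x_j)-F(c)\ge\sum_j\pi_j\|r(x_j)-r(c)\|_2^2.\tag3$$

Let $b_1,\dots,b_t$ be arbitrary points, with $t<2^K$. Set $b_s=a_s^k=0$ for $s\le0$, put $\alpha_k=2^{-k}$, and define
$$a^k_s=(1-\alpha_k)a^k_{s-1}+\alpha_kb_s,\quad \bar a_s=\frac1K\sum_ka^k_s,\quad c_s=b_s+\bar a_{s-1}-\bar a_s,\quad w_s=\frac{c_s+\bar a_s}2.\tag4$$
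Then $b_s=2w_s-\bar a_{s-1}$, as in (1), and $b_s-c_{s-1}=2(w_s-w_{s-1})$. The Jensen gaps of the averages are
$$J_s^k=(1-\alpha_k)F(a^k_{s-1})+\alpha_kF(b_s)-F(a^k_s)\ge0,\qquad J=\frac1K\sum_{k=1}^K\sum_{s=1}^tJ^k_s.$$
The first lemma says that $J$ is progress. The second says that the dual path is regular unless $J$ is large.

**Lemma 1.** *If $G-F$ is a finite convex function, then*
$$2G(w_t)\le2G(0)+\sum_{s=1}^t\big(G(b_s)-G(c_{s-1})\big)-\frac12\sum_{s=1}^t\|r(b_s)-r(c_s)\|_2^2-J.$$

**Lemma 2.** *There are numbers $\Lambda_i$ with $\sum_i\Lambda_i\le2+6K^2J$ such that, for every $i$ and all times $0\le s_0<s_1<\dots\le t$,*
$$\max_{0\le s\le t}q_i(b_s)\le\Lambda_i,\qquad\sum_j\big(r_i(b_{s_j})-r_i(b_{s_{j-1}})\big)^2\le4\Lambda_i.$$

It matters that the times may be chosen separately for each example. As a first consequence, write $q_s=q(b_s)$ and
$$\mathcal S=\sum_{i=1}^n\Big(\sum_{s=1}^t(q_{s,i}-q_{s-1,i})^2\Big)^{1/2}.$$

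**Corollary 3.** *For any examples and any sequence $(b_s)$,*
$$-F(w_t)\ge\sum_{s=1}^t\langle Z^\top q_s,w_s-w_{s-1}\rangle+\frac{\mathcal S}{9K}-1-\ln n.$$

**Normalized updates.** The positive term $\mathcal S/(9K)$ will cancel the following regret bound.

**Lemma 4.** *For any matrices $g_0,\dots,g_t$, the updates in (1) satisfy $\|u_s\|\le1$ and*
$$\sum_{s=1}^t\langle g_s,u_s\rangle\ge\Big\|\sum_{s=1}^tg_s\Big\|_*-5\operatorname{tr}v_{t+1}^{1/2}.$$

## 4 Margin Maximization with an Adam-Type Method

**Theorem 5.** *Suppose Assumption 1 holds for the $\ell_\infty$ norm or the spectral norm. Run (1) with $\eta=1/(45K)$. For every $1\le t<2^K$, we have $\|w_t\|\le\eta t$ and*
$$\frac{\min_i\langle z_i,w_t\rangle}{\eta t}\ge\gamma-\frac{45K(1+\ln n)}t.$$

We make three remarks before the proof.

1. The guarantee is for the last iterate, and its error term involves neither $d$ nor $\gamma$. Separable data are separated after $\widetilde{\mathcal O}(1/\gamma)$ gradients.
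2. For multiclass data with $\|x_i\|_2\le1$, take the examples $(e_{y_i}-e_c)x_i^\top/\sqrt2$ for $c\ne y_i$. This gives the spectral margin of Fan et al. (2025), whose rate for Muon is $\widetilde{\mathcal O}(t^{-1/2})$.
3. The logistic smooth margin $\psi$ of [UAD] satisfies $-\psi(Zw)=\ln\sum_{I\ne\emptyset}\exp(-\langle\sum_{i\in I}z_i,w\rangle)$. Apply the theorem to these subset sums divided by $n$. It follows that (1), with $-\psi(Z\,\cdot)$ in place of $F$ and $\eta=1/(45Kn)$, has gap at most $45Kn(n+1)/t$.

*Proof.* The quantity $\operatorname{tr}v_{t+1}^{1/2}$ is the nuclear norm of the block row
$$[\,g_1-g_0,\ \dots,\ g_t-g_{t-1}\,]=\sum_i\,(q_{s,i}-q_{s-1,i})_{s\le t}\otimes z_i.$$
By the triangle inequality it is at most $\mathcal S$. Pairing with a maximum-margin direction gives $\|\sum_sg_s\|_*\ge\gamma t$. Corollary 3 and Lemma 4 now yield
$$\min_i\langle z_i,w_t\rangle\ge\eta\gamma t-5\eta\mathcal S+\frac{\mathcal S}{9K}-1-\ln n,$$
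and the two terms containing $\mathcal S$ cancel. $\square$

**SignGD.** Consider $w_{s+1}=w_s-\eta\operatorname{sign}\nabla F(w_s)$, with $w_0=0$ and $\operatorname{sign}0=0$.

**Proposition 6.** *For every $t\ge1$ and $\eta>0$, there are at most three examples in $\mathbb R^3$, with $\|z_i\|_1\le1$ and $\gamma\ge1/2$, for which the SignGD direction $w_t/\|w_t\|_\infty$ has gap at least $1/(130\sqrt t)$.*

**Nonlinear scores.** Corollary 3 holds for arbitrary sequences, so it can also be applied to nonlinear scores. This extension reads the individual scores.

**Theorem 7.** *Let $f_1,\dots,f_n$ be concave on the $\ell_\infty$ or spectral unit ball, with $\|\nabla f_i\|_*\le1$ and $\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L\|x-y\|$. Let $t<2^K$. Using $t$ evaluations of $f=(f_i)_i$ and $t+1$ gradients of convex combinations of the $f_i$, one can compute a point $x_t$ in the ball with*
$$\min_if_i(x_t)\ge\max_{\|x\|\le1}\min_if_i(x)-\frac{50K(1+2LK)(1+\ln n)}t.$$

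## 5 Optimal Rates in Every $\ell_p$ Geometry

**Theorem 8.** *Let $2\le p<\infty$ and $t\ge2$, and suppose Assumption 1 holds for the $\ell_p$ norm. There is a deterministic method that makes at most $t$ gradient queries and has margin gap at most*
$$C\,\frac{(1+\ln n)(\ln t)^6\sqrt{\ln(dt)}}{t^{1+1/p}},$$
*where $C$ is an absolute constant.*

This is a statement about the number of gradients. Between queries, the method solves explicit convex problems that do not involve the data. We have not optimized constants or logarithms.

The method takes steps of length about $t^{1/p}$ and corrects each one within a small ball, using a learned model of the Hessian. It learns from failed corrections, and Lemma 2 limits their number.

**Parameters.** Fix a target $\hat\gamma\in[0,1]$ and let $G(w)=F(w)+\hat\gamma\|w\|_p$. If $G(w)<0$, then $w/\|w\|_p$ has margin above $\hat\gamma$. For $T\ge2$ steps, set
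$$K=\lfloor\log_2T\rfloor+1,\quad\kappa=10^4,\quad N=\lceil\kappa^2\ln(28T^4)\rceil,\quad\Gamma=20\kappa N,\quad A=5000K^2\log_2(2dT),$$
$$\rho=(3\Gamma A)^{-1/2},\qquad\nu_l=2^l\,\frac{18A(1+\ln n)}T,\qquad\sigma=2\Gamma\nu_0\rho,\qquad\eta=\frac{\rho\,T^{1/p}}{132}.$$
These choices give
$$\sigma\rho=\frac{2\nu_0}{3A}=\frac{12(1+\ln n)}T.\tag5$$

The method keeps positive semidefinite models $B_0,\dots,B_K$, initially zero, and coordinate weights $\omega_j$, initially $1/d$. The weights define the norm
$$\|v\|_\omega^2=\|v\|_p^2+\sum_j\omega_j^{1-2/p}v_j^2,$$
whose dual is written $\|\cdot\|_{\omega,*}$.

**Local solver.** Given a center $x$ and a level $l$, write $B=B_l$ and $\nu=\nu_l$. Start at $y^0=x$. For $k=0,\dots,N$, choose
$$y^{k+1}\in\operatorname*{argmin}_{\|y-x\|_\omega\le\rho}\ \langle\nabla F(y^k),y\rangle+\hat\gamma\|y\|_p+\frac\kappa2B[y-y^k]+8\kappa\nu\rho k\,\|y-y^k\|_\omega.\tag6$$
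Let $\delta_k=y^{k+1}-y^k$ and $\Delta_k=\nabla F(y^{k+1})-\nabla F(y^k)$. Put $h=\Delta_k/\langle\Delta_k,\delta_k\rangle^{1/2}$, or $h=0$ if $\Delta_k=0$. If $\bar H$ is the average Hessian of $F$ on the segment from $y^k$ to $y^{k+1}$, then
$$\Delta_k=hh^\top\delta_k,\qquad hh^\top\preceq\bar H,\qquad\langle h,\delta_k\rangle^2=\bar H[\delta_k],\qquad\bar H[v]\le\|v\|_p^2.\tag7$$

After each iteration the solver makes two tests. It stops with a *failure* at the first one that applies.

- **Model too small.** Some $v$ satisfies $\langle h,v\rangle^2>\kappa(B[v]+\nu\|v\|_\omega^2)$. Replace $B$ by $B+hh^\top$.
- **Model too large.** The vector $v=\delta_k$ satisfies $B[v]>\kappa(\langle h,v\rangle^2+\nu\|v\|_\omega^2)$. Replace $B$ by $B-\frac{63}{64}Bvv^\top B/B[v]$.

In either case, scale the *witness* $v$ so that $\|v\|_\omega=1$, and update
$$\omega_j\leftarrow(1+\tau_j)\,\omega_j,\qquad\tau_j=\min\{1,\ v_j^2\omega_j^{-2/p}\}.\tag8$$
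This adds at most $1$ to $\|\omega\|_1$. Each outer step will contain at most one failure. Hence $\|\omega\|_1\le T$ and $B_l[v]\le T\|v\|_\omega^2$ whenever the solver runs.

**Lemma 9.** *If the solver does not fail, it yields $y$ and $g\in-\partial G(y)$ with $\|y-x\|_\omega\le\rho$ and*
$$\langle g,y-x\rangle\ge\rho\|g\|_{\omega,*}-2^{l-1}\sigma\rho.$$

**Outer step.** At step $s$, obtain $u_s$ from the rule of Lemma 10 below, and set $x_s=c_{s-1}+\eta u_s$. Initialize the pair $(y_s,g_s)$ with $y_s=x_s$ and any $g_s\in-\partial G(x_s)$. Note that $\|g_s\|_{\omega,*}\le2\le2^{K+1}\sigma$. For $l=K,K-1,\dots,0$, run the solver with center $x_s$ at level $l$.

1. If it fails, keep the current pair, set $\theta_s=2^{-l-1}$, and stop. This is a *failed step*.
2. Otherwise, replace the pair by its output. If $\|g_s\|_{\omega,*}>2^l\sigma$, set $\theta_s=\sigma/\|g_s\|_{\omega,*}$ and stop. This is a *short step*.

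If all levels are passed, set $\theta_s=1$. This is a *full step*. Finally, put
$$b_s=(1-\theta_s)c_{s-1}+\theta_sy_s,\qquad\xi_s=\theta_sg_s/\sigma,$$
and update (4). In all three cases $\|\xi_s\|_{\omega,*}\le1$ for the weights in force at the start of the step.

**Lemma 10.** *There is a rule choosing $u_s$ from $\xi_1,\dots,\xi_{s-1}$ such that $\|u_s\|_p\le1$ and*
$$\sum_{s=1}^T\langle\xi_s,u_s\rangle\ge\Big\|\sum_{s=1}^T\xi_s\Big\|_{p'}-33\,T^{1-1/p}.$$

**Lemma 11.** *Let $E=\sum_s\theta_s\|r(y_s)-r(b_s)\|_2^2$. The number of failed steps is at most $A(1+J+E)/\nu_0$.*

*Proof of Theorem 8.* Put $\varepsilon=2\sigma\rho/\eta$. We first show that $\gamma\ge\hat\gamma+\varepsilon$ implies $G(w_T)<0$.

By (3) and convexity,
$$G(b_s)-G(c_{s-1})\le-\theta_s\langle g_s,\eta u_s+y_s-x_s\rangle-\theta_s\|r(y_s)-r(b_s)\|_2^2.$$
A maximum-margin direction $u^*$ satisfies $\langle g_s,u^*\rangle\ge\gamma-\hat\gamma\ge\varepsilon$. Lemma 10 and the choice of $\eta$ therefore give
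$$\eta\sum_s\theta_s\langle g_s,u_s\rangle\ge2\sigma\rho\sum_s\theta_s-\frac{\sigma\rho T}4.$$

Consider the quantity $2\sigma\rho\theta_s+\theta_s\langle g_s,y_s-x_s\rangle$. Since $\|\theta_sg_s\|_{\omega,*}\le\sigma$, it is at least $\sigma\rho$ on a full step and at least $-\sigma\rho$ on a failed step. By Lemma 9 it is at least $\sigma\rho/2$ on a short step. Lemmas 1 and 11 now give
$$2G(w_T)\le2\ln n-J-E-\frac{\sigma\rho T}4+\frac{3\sigma\rho}2\cdot\frac{A(1+J+E)}{\nu_0}.$$
By (5), the right side equals $2\ln n+1-3(1+\ln n)$, which is negative.

Now bisect on $\hat\gamma\in[0,1]$, calling a run successful if $G(w_T)<0$. A successful run supplies a margin above $\hat\gamma$. An unsuccessful run proves $\gamma<\hat\gamma+\varepsilon$. After $2K$ runs, the interval has length $4^{-K}\le\varepsilon$. The last successful direction, or $0$ if there is none, has gap at most $2\varepsilon$.

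The total number of queries is $\mathcal O(T\ln^3T)$, and
$$\varepsilon=\mathcal O\big((1+\ln n)(\ln T)^{3/2}\sqrt{\ln(dT)}\;T^{-1-1/p}\big).$$
Take $T$ of order $t/\ln^3t$. For bounded $t$, returning $0$ suffices. $\square$

For the lower bound we allow stronger access. In one *round*, a method chooses $w$ and receives $Zw$, then chooses any $\pi\in\mathbb R^n$ and receives $Z^\top\pi$. One round can simulate a gradient query.

**Theorem 12.** *Let $2\le p\le\infty$. For every deterministic method with $t$ rounds, there are data satisfying Assumption 1, with $n,d=\mathcal O(t^2)$ and $\gamma\ge\frac14(t+2)^{-1-1/p}$, on which its output has nonpositive margin.*

Thus Theorems 5 and 8 are optimal up to logarithmic factors. The spectral case follows by taking diagonal matrices.

## 6 Further Related Work

**Margin maximization.** The dual viewpoint used in [UAD] comes from Ji & Telgarsky (2021). Ji et al. (2021) use momentum to obtain the Euclidean rate $\widetilde{\mathcal O}(1/(\gamma t^2))$. That rate is faster than ours when $t$ is large relative to $1/\gamma^2$, while our bounds are uniform in $\gamma$. Fan & Szepesvári (2026) and Gronich & Vardi (2026) study how the bias of Adam depends on its stability constant and its schedule.

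**Matrix games.** Sherman (2017) and Jambulapati & Tian (2023) obtain the rate $\widetilde{\mathcal O}(1/t)$ over the cube. They use products with both $Z$ and its entrywise absolute value. The closest work to Section 5 is Karmarkar et al. (2026a), who treat $\ell_2$ and simplex constraints with matrix-vector access. Two ideas have antecedents there: a query either makes progress or improves a model, and several proximal centers can limit the movement of the subproblems. Their model approximates the data matrix under known dual weights. Ours must be learned from secants without access to those weights. See also Karmarkar et al. (2026b). Theorem 12 adapts the resisting-oracle approach of Kornowski & Shamir (2025), who proved the case $p=2$.

**Techniques.** The potential in Lemma 4 is the hyperbolic smoothing of Jiang et al. (2026); see also Kovalev (2026). We combine it with optimism (Rakhlin & Sridharan, 2013). The exchange between weights and averages resembles elastic averaging (Zhang et al., 2015). The chaining in Lemma 2 is the Rademacher–Menshov argument. Section 5 also draws on ball acceleration with damped steps (Carmon et al., 2020; 2022), coordinate reweighting (Christiano et al., 2011), dry friction (Adly & Attouch, 2020), and log-determinant analyses of quasi-Newton updates (Byrd & Nocedal, 1989).

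## 7 Concluding Remarks and Open Problems

For deterministic margin maximization with $p\ge2$, the loss gradient is as useful as arbitrary matrix-vector access, up to logarithmic factors in the worst case. Exponential averaging does lead to the rate $\widetilde{\mathcal O}(1/t)$ in the geometry of Adam, as [UAD] suggested it might.

Recursion (1) is not Adam itself. It averages weights, and its second moment accumulates gradient differences. We make no claim about the rate of unmodified Adam, and we do not know whether a bounded number of averages would suffice.

Two further questions are whether a recursion as simple as (1) attains Theorem 8, and whether the logistic loss admits the same logarithmic dependence on $n$.

## A Organization

Appendix B treats the moving averages. Appendix C proves the two regret bounds and Theorem 7. Appendix D analyzes the local solver and its failures. Appendix E proves the lower bounds.

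## B Moving Averages

*Proof of Lemma 1.* Let $\bar\alpha=\frac1K\sum_k\alpha_k\le\frac12$. By (4), $c_s=(1-\bar\alpha)b_s+\frac1K\sum_k\alpha_ka^k_{s-1}$. Every Jensen gap of $G$ is at least the corresponding gap of $F$. Using (3) for the first line,
$$G(c_s)\le(1-\bar\alpha)G(b_s)+\frac1K\sum_k\alpha_kG(a^k_{s-1})-\frac12\|r(b_s)-r(c_s)\|_2^2,$$
$$\frac1K\sum_kG(a_s^k)\le\bar\alpha G(b_s)+\frac1K\sum_k(1-\alpha_k)G(a^k_{s-1})-\frac1K\sum_kJ^k_s.$$
Adding these, the potential $Q_s=G(c_s)+\frac1K\sum_kG(a^k_s)$ satisfies
$$Q_s-Q_{s-1}\le G(b_s)-G(c_{s-1})-\frac12\|r(b_s)-r(c_s)\|_2^2-\frac1K\sum_kJ_s^k.$$
Sum over $s$, and use $Q_0=2G(0)$ and $Q_t\ge2G(w_t)$. $\square$

*Proof of Lemma 2.* The window $\{t-2^K+1,\dots,t\}$ contains $0,\dots,t$. For each $k=1,\dots,K$, partition it into consecutive blocks of length $2^k$. For a block $I$, let $h_I$ be the mean of $r(b_s)$ over its first half minus the mean over $I$.

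Suppose $I$ has length $2^k$ and ends at $\tau$. Write $\alpha=\alpha_k$ and $\beta=1-\alpha$. Unrolling the recursion gives
$$a^k_\tau=\beta^{2^k}a^k_{\tau-2^k}+\sum_{s\in I}\alpha\beta^{\tau-s}b_s.$$
Unrolling the definition of $J_s^k$ shows that the Jensen gap of this convex combination is $\sum_{s\in I}\beta^{\tau-s}J^k_s$. Since $\beta^{2^k-1}\ge1/3$, inequality (3) gives
$$\sum_{s\in I}J^k_s\ge\frac1{3|I|}\sum_{s\in I}\|r(b_s)-r(a^k_\tau)\|_2^2\ge\frac13\|h_I\|_2^2.$$
The last step holds because the mean squared distance to any point is at least the variance, which is at least $\|h_I\|_2^2$. Summing over all blocks gives $\sum_I\|h_I\|_2^2\le3KJ$.

Let $\bar r$ be the mean of $r(b_s)$ over the window. Then $r(b_s)=\bar r+\sum_{k=1}^K\phi_k(s)$, where $\phi_k=\pm h_I$ on the two halves of each block $I$ of length $2^k$. Set
$$\Lambda_i=2\bar r_i^2+2K\sum_Ih_{I,i}^2.$$
The bound on $\sum_i\Lambda_i$ follows from $\|\bar r\|_2\le1$. The bound on $q_i(b_s)$ follows from Cauchy–Schwarz.

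An increasing sequence of times enters and leaves each half-block at most once. Along it, the squared increments of $\phi_{k,i}$ therefore sum to at most $8\sum_{|I|=2^k}h_{I,i}^2$. Cauchy–Schwarz over $k$ bounds the squared increments of $r_i$ by $8K\sum_Ih_{I,i}^2\le4\Lambda_i$. $\square$

*Proof of Corollary 3.* By (2),
$$F(b_s)-F(c_{s-1})\le-2\langle Z^\top q_s,w_s-w_{s-1}\rangle-\|r(b_s)-r(c_{s-1})\|_2^2.$$
Let $H=\sum_{s=1}^t\|r(b_s)-r(b_{s-1})\|_2^2$. Apply Lemma 1 with $G=F$. The triangle inequality through $r(c_{s-1})$ and $(x+y)^2\le3(x^2+y^2/2)$ give
$$2F(w_t)\le2\ln n-2\sum_s\langle Z^\top q_s,w_s-w_{s-1}\rangle-\frac H3-J.$$
By Lemma 2, $|q_{s,i}-q_{s-1,i}|\le2\sqrt{\Lambda_i}\,|r_i(b_s)-r_i(b_{s-1})|$. Hence $\mathcal S\le2\sqrt{\Lambda H}$, where $\Lambda=\sum_i\Lambda_i$. Finally,
$$\frac{2\mathcal S}{9K}\le\frac H3+\frac{12\Lambda}{81K^2}\le\frac H3+J+1.\qquad\square$$

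## C Normalized Updates

*Proof of Lemma 4.* The norm bound follows from $m_sm_s^\top\preceq m_sm_s^\top+v_s$. For the regret, add $\epsilon I$ to every $v_s$ and let $\epsilon\downarrow0$ at the end. The updates converge because the range of $m_s$ lies in that of $m_sm_s^\top+v_s$.

Let $\Psi(m,v)=\operatorname{tr}(mm^\top+v)^{1/2}$. This is the nuclear norm of $[m,v^{1/2}]$, so it is convex in $m$. Its gradient in $m$ at $(m_s,v_s)$ is $u_s$. Write $X_s=\sum_{j=1}^sg_j$. Since $X_{s-1}=m_s-g_{s-1}$,
$$\Psi(m_s,v_s)\le\Psi(X_{s-1},v_s)+\langle u_s,g_{s-1}\rangle.\tag9$$

Put $e=g_s-g_{s-1}$, $P=m_sm_s^\top+v_s$, $R=P+ee^\top$, and $\delta=\operatorname{tr}(R^{-1/2}ee^\top)$. Since $X_s=m_s+e$, concavity of $\operatorname{tr}(\cdot)^{1/2}$ at $R$ gives
$$\Psi(X_s,v_{s+1})\le\operatorname{tr}R^{1/2}+\langle e,R^{-1/2}m_s\rangle+\delta/2.$$
Operator monotonicity gives $R^{1/2}\succeq P^{1/2}$ and $\operatorname{tr}P^{1/2}\ge\operatorname{tr}(R^{-1/2}P)=\operatorname{tr}R^{1/2}-\delta$. Both $R^{-1/2}e$ and $u_s$ have spectral norm at most one. Therefore
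$$|\langle e,u_s-R^{-1/2}m_s\rangle|=\big|\operatorname{tr}\big(e^\top R^{-1/2}(R^{1/2}-P^{1/2})u_s\big)\big|\le\operatorname{tr}(R^{1/2}-P^{1/2})\le\delta.$$
Combining these bounds with (9),
$$\Psi(X_s,v_{s+1})\le\Psi(X_{s-1},v_s)+\langle g_s,u_s\rangle+\tfrac52\delta.$$
Also $\delta\le\operatorname{tr}(v_{s+1}^{-1/2}ee^\top)\le2(\operatorname{tr}v_{s+1}^{1/2}-\operatorname{tr}v_s^{1/2})$, again by concavity. Sum over $s$ and use $\Psi(X_t,v_{t+1})\ge\|X_t\|_*$. $\square$

*Proof of Theorem 7.* Use (4) in $\mathbb R^n$, with the standard basis vectors as examples. Let $x_0=0$ and $\eta=1/(45K(1+2LK))$. Compute $u_s$ from the previous gradients as in (1), and set
$$x_s=\frac1s\sum_{j\le s}u_j,\qquad w_s=\eta s\,f(x_s),\qquad b_s=2w_s-\bar a_{s-1},\qquad g_s=\sum_iq_{s,i}\nabla f_i(x_s).$$
The last formula also defines $g_0$. Let $x^*$ be optimal. Using $(s-1)(x_s-x_{s-1})=u_s-x_s$ and concavity twice,
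$$\eta^{-1}\langle q_s,w_s-w_{s-1}\rangle\ge\langle q_s,f(x_s)\rangle+\langle g_s,u_s-x_s\rangle\ge\min_if_i(x^*)+\langle g_s,u_s-x^*\rangle.$$

Let $d_{s,i}=\nabla f_i(x_s)-\nabla f_i(x_{s-1})$. Then $\|d_{s,i}\|_*\le2L/s$ and $\sum_{s\le t}2L/s\le2LK$. We have
$$g_s-g_{s-1}=\sum_i(q_{s,i}-q_{s-1,i})\Big(\nabla f_i(0)+\sum_{j\le s}d_{j,i}\Big)+\sum_iq_{s-1,i}\,d_{s,i}.$$
The triangle inequality used for Theorem 5 now gives $\operatorname{tr}v_{t+1}^{1/2}\le(1+2LK)\mathcal S+2LK$. By Corollary 3 and Lemma 4, the terms containing $\mathcal S$ cancel, leaving
$$t\min_if_i(x_t)\ge t\min_if_i(x^*)-10LK-(1+\ln n)/\eta.\qquad\square$$

*Proof of Lemma 10.* Write $\beta=p'/2\in(\frac12,1]$. Coordinate-wise, let $X_s=\sum_{k\le s}\xi_k$ and $V_s=\sum_{k\le s}\xi_k^2$. Define
$$\Theta_s=T+\sum_j(X_{sj}^2+V_{sj})^\beta,\qquad u_{s+1,j}=\Theta_s^{-1/p}X_{sj}(X_{sj}^2+V_{sj})^{\beta-1},$$
with $u_{s+1,j}=0$ when $X_{sj}=0$. Since $(p'-1)p=p'$, we have $\|u_{s+1}\|_p\le1$.

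For scalars $x,e$ and $v\ge0$, put $P=x^2+v$ and $R=P+e^2$. If $P>0$, then
$$\big((x+e)^2+v+e^2\big)^\beta\le R^\beta+\beta R^{\beta-1}(2xe+e^2),\qquad R^\beta\le P^\beta+R^{\beta-1}e^2,$$
$$|xe|\,(P^{\beta-1}-R^{\beta-1})\le|e|\,P^{\beta-1/2}(1-P/R)\le R^{\beta-1}e^2.$$
These bounds, and their limits when $P=0$, give
$$\Theta_s\le\Theta_{s-1}+p'\,\Theta_{s-1}^{1/p}\langle u_s,\xi_s\rangle+4\sum_j\xi_{sj}^2V_{sj}^{\beta-1},$$
where terms with $\xi_{sj}=0$ vanish. Use concavity of $\Theta^{1/p'}$, the bound $\Theta_{s-1}\ge T$, and $\sum_s\xi_{sj}^2V_{sj}^{\beta-1}\le2V_{Tj}^\beta$. This yields
$$\|X_T\|_{p'}\le\Theta_T^{1/p'}\le T^{1/p'}+\sum_s\langle u_s,\xi_s\rangle+8T^{-1/p}\sum_jV_{Tj}^\beta.$$

It remains to show $\sum_jV_{Tj}^\beta\le4T$. Let $\omega$ be the weights at the start of step $T$. Weights only increase, so $\|\xi_s\|_{\omega,*}\le1$ for every $s$. By duality, $\xi_s=\xi_s'+\xi_s''$ with $\|\xi'_s\|_{p'}\le1$ and $\sum_j(\xi''_{sj})^2\omega_j^{2/p-1}\le1$. Subadditivity and Hölder's inequality give, respectively,
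$$\sum_j\Big(\sum_s(\xi'_{sj})^2\Big)^\beta\le T,\qquad\sum_j\Big(\sum_s(\xi''_{sj})^2\Big)^\beta\le T^\beta\|\omega\|_1^{1-\beta}\le T.$$
The triangle inequality then gives $\sum_jV_{Tj}^\beta\le2^{p'}T\le4T$. $\square$

## D The Local Solver and Its Failures

*Proof of Lemma 9.* Norms in this proof are $\|\cdot\|_\omega$ and its dual. Put $\mu=8\kappa\nu\rho$. Optimality in (6) gives
$$-\nabla F(y^k)-\kappa B\delta_k=\psi_k+\chi_k+k\mu f_k.\tag{10}$$
Here $\psi_k$ is a subgradient of $\hat\gamma\|\cdot\|_p$ at $y^{k+1}$, the vector $\chi_k$ is an outward normal to the ball at $y^{k+1}$, and $f_k$ is a subgradient of $\|\cdot\|$ at $\delta_k$.

Write $\delta=\delta_k$, $\delta'=\delta_{k+1}$ and $S=\kappa B-hh^\top$, with $h$ from iteration $k$. Subtract consecutive instances of (10) and pair with $\delta'$. Monotonicity of subdifferentials and (7) give
$$\kappa B[\delta']+\mu\|\delta'\|\le\delta^\top S\delta'=\tfrac12\big(S[\delta]+S[\delta']-S[\delta-\delta']\big).$$
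We always have $S[\delta']\le\kappa B[\delta']$. Since neither test applied,
$$S[\delta]\le(\kappa-\kappa^{-1})B[\delta]+\nu\|\delta\|^2,\qquad-S[\delta-\delta']\le\kappa\nu\|\delta-\delta'\|^2.$$
Substituting, and using $\|\delta\|,\|\delta'\|\le2\rho$, we obtain
$$B[\delta']+12\nu\rho\|\delta'\|\le(1-\kappa^{-2})B[\delta]+6\nu\rho\|\delta\|.$$
Thus $B[\delta_k]+12\nu\rho\|\delta_k\|$ contracts by the factor $1-\kappa^{-2}$. Since $\nu\ge1/T$, it starts at no more than $4T\rho^2+24\nu\rho^2\le28T^2\nu\rho^2$. At $k=N$ it is at most $\nu\rho^2/T^2$. Consequently,
$$\|B\delta_N\|_*\le\sqrt{T\,B[\delta_N]}\le\nu\rho,\qquad\|\Delta_N\|_*\le\|\delta_N\|\le\nu\rho.$$

Return $y=y^{N+1}$ and $g=-\nabla F(y)-\psi_N$. By (10),
$$\|g-\chi_N\|_*\le(8\kappa N+\kappa+1)\nu\rho\le\Gamma\nu\rho/2.$$
Normality gives $\langle\chi_N,y-x\rangle=\rho\|\chi_N\|_*$. Hence $\langle g,y-x\rangle\ge\rho\|g\|_*-\Gamma\nu\rho^2$, and $\Gamma\nu_l\rho^2=2^{l-1}\sigma\rho$. $\square$

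*Proof of Lemma 11.* Fix a level $l$ at which some failure occurs, and write $\nu=\nu_l$ and $B=B_l$. Let $s_1<s_2<\cdots$ be the steps that fail at this level. The objects constructed below are used only in the analysis.

**Step 1: a slowly changing copy of the dual variable.** Let
$$E_i=\sum_k\big(r_i(y_{s_k})-r_i(b_{s_k})\big)^2.$$
Since $\theta_{s_k}=2^{-l-1}$, we have $\sum_iE_i\le2^{l+1}E$. By Lemma 2, $q_i(y_{s_1})\le2(\Lambda_i+E_i)$. Likewise, along any subsequence of the $s_k$, the squared increments of $r_i(y_{s_k})$ sum to at most $8(\Lambda_i+E_i)$.

Set $\pi^1=q(y_{s_1})$. For $k>1$, keep $\pi_i^k=\pi_i^{k-1}$ if $q_i(y_{s_k})$ is within a factor $4$ of that value. Otherwise reset $\pi_i^k=q_i(y_{s_k})$. At a reset, the new value is at most four times the squared change in its square root.

Let $U_i$ be the sum of the initial value and all reset values of coordinate $i$. Then $U_i\le34(\Lambda_i+E_i)$, so
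$$U:=\sum_iU_i\le34\,(2+6K^2J+2^{l+1}E).\tag{11}$$
With $\pi^0=0$, both $\max_k\pi_i^k$ and $\sum_k(\pi^k_i-\pi^{k-1}_i)_+$ are at most $U_i$.

**Step 2: splitting the Hessian.** Define
$$\Omega_j=\frac1\nu\Big(\frac Ud+\sum_iU_i|z_{ij}|^{p'}\Big),\qquad D=\nu\operatorname{diag}(\Omega_j^{1-2/p}).$$
Then $\|\Omega\|_1\le2U/\nu$. Split $z_i=z_i^-+z_i^+$, where $z_i^-$ keeps the entries with $|z_{ij}|^{p'}\le\Omega_j$. Since $2/p'=2-2/p$,
$$D^{-1}[z_i^-]\le\frac1\nu\sum_j|z_{ij}|^{p'}\le\frac1\nu.\tag{12}$$
For the remaining entries, Cauchy–Schwarz gives
$$\sum_iU_i\langle z_i^+,v\rangle^2\le\sum_iU_i\sum_{j:\,z^+_{ij}\ne0}|z_{ij}|^{2-p'}v_j^2\le\sum_{i,j}U_i|z_{ij}|^{p'}\Omega_j^{-2/p}v_j^2\le D[v].\tag{13}$$

For nonnegative weights $\pi$, define the quadratic form
$$\mathrm{Cov}_\pi(z)[v]=\min_{c\in\mathbb R}\sum_i\pi_i(\langle z_i,v\rangle-c)^2.$$
It is monotone and homogeneous in $\pi$, and $\nabla^2F(y)=\mathrm{Cov}_{q(y)}(z)$.

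The segment responsible for the failure at step $s_k$ lies within $\ell_p$ distance $2\rho$ of $y_{s_k}$. On it, $q$ is within a factor $e^{4\rho}\le2$ of $q(y_{s_k})$. Hence $\bar H$ is within a factor $8$ of $\mathrm{Cov}_{\pi^k}(z)$. Put $C_k=\mathrm{Cov}_{\pi^k}(z^-)$. The triangle inequality, (7) and (13) give
$$hh^\top\preceq16(C_k+D),\qquad C_k\preceq16\bar H+2D.\tag{14}$$

Let $\bar z$ be the $\pi^{k-1}$-weighted mean of the $z_i^-$, or $0$ if $k=1$. Then
$$C_k\preceq C_{k-1}+\sum_i(\pi_i^k-\pi_i^{k-1})_+\,(z_i^--\bar z)(z_i^--\bar z)^\top,\qquad D^{-1}[z_i^--\bar z]\le\frac4\nu,\tag{15}$$
where the second bound follows from (12).

**Step 3: few witnesses are large in $D$.** Call a normalized witness *good* if $D[v]\le2\nu$, and *bad* otherwise.

We use $\Omega^{1-2/p}x^{2/p}\le\Omega+x$ for $x\ge0$. If $\tau_j<1$ in (8), then $\Omega_j^{1-2/p}v_j^2\le\tau_j\Omega_j+\omega_j^{1-2/p}v_j^2$. If $\tau_j=1$, the same quantity is at most $\Omega_j+|v_j|^p$. Summing, and using $\|v\|_\omega=1$, gives
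$$D[v]/\nu\le1+\sum_j\tau_j\Omega_j.$$
Since $\log_2(1+\tau_j)\ge\tau_j$, each bad witness raises $\sum_j\Omega_j\log_2\omega_j$ by at least one. Each $\omega_j$ is nondecreasing, starts at $1/d$, and ends at no more than $2T$. Therefore
$$n_{\rm bad}\le\frac{2U}\nu\log_2(2dT).\tag{16}$$

**Step 4: good witnesses improve the model.** Consider
$$\Phi=\ln\det(B+D+C)-\tfrac12\ln\det(B+D)-\tfrac12\ln\det D\ \ge0.$$
It is zero initially, when $B=C=0$. Just before the $k$-th failure, change $C$ to $C_k$. By (15) and concavity of $\ln\det$, these changes raise $\Phi$ by at most $4U/\nu$ in total.

*Model too small.* By (14) and the determinant lemma, adding $hh^\top$ changes $\Phi$ by at most
$$\ln17-\tfrac12\ln\big(1+(B+D)^{-1}[h]\big).$$
This is always at most $3$. For a good witness,
$$(B+D)^{-1}[h]\ge\frac{\langle h,v\rangle^2}{B[v]+D[v]}\ge\frac\kappa2,$$
so the change is at most $-1$.

*Model too large.* Let $f=Bv/\sqrt{B[v]}$. Since $ff^\top\preceq B$, subtracting $\frac{63}{64}ff^\top$ changes $\Phi$ by at most
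$$\ln\Big(1-\tfrac{63}{64}(B+D+C)^{-1}[f]\Big)+\tfrac12\ln64.$$
This is always at most $3$. The witness is a multiple of the solver's step, so $\bar H[v]=\langle h,v\rangle^2$. If it is good, (14) gives
$$(C+D)[v]\le16\langle h,v\rangle^2+6\nu\le16B[v]/\kappa.$$
Testing against $v$ yields $(B+D+C)^{-1}[f]\ge(1+16/\kappa)^{-1}\ge\frac{63}{64}$. The change is then at most $-\ln32+\ln8<-1$.

Since $\Phi\ge0$, we conclude that $n_{\rm good}\le3n_{\rm bad}+4U/\nu$. By (16), level $l$ has at most $12(U/\nu_l)\log_2(2dT)$ failures. Summing (11) over $l=0,\dots,K$, the total is at most
$$\frac{408\log_2(2dT)}{\nu_0}\big(4+12K^2J+2(K+1)E\big)\le\frac{A(1+J+E)}{\nu_0}.\qquad\square$$

## E Lower Bounds

*Proof of Proposition 6.* Write $w^{(j)}$ for the coordinates of the iterate. In both constructions every example has first coordinate $1/2$, so $w_t^{(1)}=\|w_t\|_\infty=\eta t$.

If $\eta\le1/\sqrt t$, take two copies of $(\frac12,\frac14,0)$ and one of $(\frac12,-\frac14,0)$. Here $\gamma=1/2$. The coordinate $w^{(2)}$ increases whenever it is below $2\ln2$, so $w_t^{(2)}\ge\min\{\eta t,1/3\}$. The gap is $w_t^{(2)}/(4\eta t)\ge1/(12\sqrt t)$.

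If $\eta>1/\sqrt t$, let $\delta=\tanh(\eta/8)/16$ and take $z_\pm=(\frac12,\pm\frac18,\delta\pm\frac18)$. The direction $(1,-1,1)$ has margin $\frac12+\delta$. With $x=w^{(2)}+w^{(3)}$,
$$-\nabla F(w)=\Big(\tfrac12,\ -\tfrac18\tanh\tfrac x8,\ \delta-\tfrac18\tanh\tfrac x8\Big).$$
The first update direction is $(1,0,1)$. After it, the directions alternate between $(1,-1,-1)$ and $(1,1,1)$. Thus $|x|=\eta$ and $w^{(3)}\in\{0,\eta\}$, so the normalized margin is at most $1/2$. The gap is at least $\delta\ge1/(130\sqrt t)$. $\square$

*Proof of Theorem 12.* Let $M=t+1$ and $\phi_0=e_0$. We will choose vectors $\phi_1,\dots,\phi_M$ of unit $\ell_{p'}$ norm, supported on disjoint blocks of $t+2$ further coordinates. We will also choose $\lambda_1,\dots,\lambda_M\in\mathbb R^{M(t+2)}$ of unit $\ell_\infty$ norm, supported on disjoint blocks of size $t+2$. The examples are
$$z_i^\pm=\frac{e_0}{4M}\pm\frac14\sum_{k=1}^M\lambda_{k,i}\,(\phi_k-\phi_{k-1}).$$
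They satisfy Assumption 1. With $x_k=\langle\phi_k,w\rangle$,
$$\min_{i,\pm}\langle z_i^\pm,w\rangle=\frac{x_0}{4M}-\frac14\max_k|x_k-x_{k-1}|.\tag{17}$$
The supports are disjoint, so some unit vector has every $x_k=(M+1)^{-1/p}$. This proves the bound on $\gamma$.

Let $w_s$ and $\pi_s=(\pi_s^+,\pi_s^-)$ be the queries in round $s$, and regard the output as $w_M$. When $w_s$ is submitted, choose $\phi_s$ orthogonal to $w_1,\dots,w_s$. Also choose $\lambda_s$ orthogonal to $\pi_j^+-\pi_j^-$ for all $j<s$. Each choice imposes at most $t+1$ linear constraints in dimension $t+2$, so it is possible.

Terms with $k>s$ contribute to neither $Zw_s$ nor $Z^\top\pi_s$. Both answers can therefore be given from the vectors already chosen, and they agree with the final data.

The output has $x_M=0$. Hence $\max_k|x_k-x_{k-1}|\ge|x_0|/M$, and (17) is nonpositive. $\square$
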